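\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Hnorm}[1]{\Vert #1 \Vert_{\cH}}
\newcommand{\InfNorm}[1]{\Vert #1 \Vert_{\infty}}
\newcommand{\Shat}{\widehat{S}_N}
\newcommand{\chat}{\widehat{c}_\ell}
\newcommand{\zbar}{\bar{\zeta}_N}
\newcommand{\sUB}{s^{\mathrm{UB}}}

\title{Derivative-free confidence regions in the standard Sobolev space. A short proof.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamboa and Roustant obtained a non-asymptotic upper confidence bound for the Sobolev norm of a function observed at random points, and hence a global confidence region for the function. Their proof rests on a deviation lemma for second-order U-statistics. We show that the bound follows from Hoeffding's inequality for one ordinary sample mean, the inequality $2xy\le x^2+y^2$, and the expansion of a square. The argument needs fewer assumptions and gives a smaller constant.
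\end{abstract}

\section{Introduction}

Let $f$ be an unknown function of the Sobolev space $\cH=\cH^1(0,1)$, whose values are recorded at independent uniform points $X_1,\dots,X_n$ of $[0,1]$. Given $0<\alpha<1$, we look for a number $z_\alpha$, computed from these values, such that
\begin{equation}\label{eq:goal}
\prob\left(\Hnorm{f}\le z_\alpha\right)\ge 1-\alpha .
\end{equation}
Since $\cH$ is a reproducing kernel Hilbert space (RKHS), such a number yields a band that contains the whole graph of $f$ with probability at least $1-\alpha$.

\medskip\noindent
Cs\'aji and Horv\'ath \cite{CH22} built confidence bands from norm bounds in the Paley--Wiener space, and later proved their consistency \cite{CH26}. In that space the squared norm is the integral of $f^2$, which a sample mean can estimate. A Sobolev norm also involves the derivative, which is not observed. Wenzel, Tokmak and Fiedler \cite{WTF} estimate such norms by extrapolating the norms of interpolants, with an asymptotic justification. The finite-sample result that concerns us is due to Gamboa and Roustant \cite{GR}. They expand $\Hnorm{f}^2$ on the cosine basis, estimate a partial sum by a U-statistic, and obtain \eqref{eq:goal} under assumptions on the remainder and on the decay of the coefficients. This is their main result, \cite[Proposition~4]{GR}.

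Their proof, the only one we know of, starts from the Sobol'--Hoeffding decomposition of the U-statistic. The second-order part is completed to a square, and the missing diagonal is transferred to the first-order part \cite[Lemma~1]{GR}. This produces auxiliary random variables that are biased and contain quadratic terms. Their mean is controlled by a variance estimate, and their range by sup-norm and Lipschitz estimates \cite[Appendix~B]{GR}.

\medskip\noindent
We show that these steps can be left out. The partial sum is the integral of $fg$ for a fixed trigonometric polynomial $g$, so that a sample mean estimates it, as in the Paley--Wiener case. This mean cannot be computed, because $g$ depends on $f$. For a one-sided bound, however, it is enough to dominate it, and $2xy\le x^2+y^2$ does so. The U-statistic enters only at the end, through an inequality valid for every sample.

The ingredients are classical. Writing a squared norm as the mean of a ``witness function'' is a standard device in kernel two-sample testing \cite{Gretton,Kubler}. The comparison of a U-statistic with its plug-in version can be found in \cite[Chapter~5]{Serfling}. The estimator and the assumption on the remainder come from \cite{GR}, as does the observation that a one-sided bound allows a square to be discarded. Our contribution is to combine these facts so that no probabilistic analysis of the U-statistic is needed.

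\medskip\noindent
Section~\ref{sect:frame} fixes the notation. Section~\ref{sect:reg} contains the complete proof of the main result. Section~\ref{sect:agn} applies the same argument when only the remainder is controlled, and Section~\ref{sect:num} compares the constants. Section~\ref{sect:concl} concludes. Hoeffding's inequality is stated in Appendix~A.

\section{General framework}\label{sect:frame}

\subsection{From a norm bound to a confidence region}

The space $\cH$ is equipped with the norm $\Hnorm{f}^2=\int_0^1(f^2+f'^2)$, and $K$ denotes its reproducing kernel. Let $\Pi$ be the orthogonal projection onto the span of $K(X_1,\cdot),\dots,K(X_n,\cdot)$. The interpolant of minimal norm is $\hat f=\Pi f$. Put $C(x)=\Hnorm{(I-\Pi)K(x,\cdot)}^2$, which depends on the design only. We have $f(x)-\hat f(x)=\langle f,(I-\Pi)K(x,\cdot)\rangle_{\cH}$, whence the classical bound $|f(x)-\hat f(x)|\le\Hnorm{f}\sqrt{C(x)}$ \cite[Theorem~11.4]{Wendland}. Thus \eqref{eq:goal} implies
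\begin{equation}\label{eq:region}
\prob\left(\forall x\in[0,1],\ |f(x)-\hat f(x)|\le z_\alpha\sqrt{C(x)}\right)\ge1-\alpha .
\end{equation}

\subsection{The spectral estimator}

Let $\varphi_0=1$ and $\varphi_\ell(x)=\sqrt2\cos(\pi\ell x)$ for $\ell\ge1$. For $\ell \ge 0$, write
\[
\lambda_\ell=\pi^2\ell^2,\qquad w_\ell=1+\lambda_\ell,\qquad c_\ell=\int_0^1f\varphi_\ell .
\]
An integration by parts shows that the coefficient of $f'$ on $\sqrt2\sin(\pi\ell x)$ is $-\pi\ell c_\ell$. Parseval's identity in the cosine and sine bases then gives $\Hnorm{f}^2=\sum_{\ell\ge0}w_\ell c_\ell^2$.

Throughout, the integers $N\ge1$ and $n\ge2$ are fixed. As in \cite{GR}, we assume that a known fraction $\zbar\in(0,1]$ of the series is carried by its first terms:
\begin{equation}\label{eq:bias}
\zbar\,\Hnorm{f}^2\le S_N:=\sum_{\ell=0}^Nw_\ell c_\ell^2 .
\end{equation}
The unbiased estimator of $S_N$ used in \cite{GR} is the U-statistic
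\[
\Shat=\sum_{\ell=0}^Nw_\ell T_\ell,\qquad
T_\ell=\frac1{n(n-1)}\sum_{i\ne j}(f\varphi_\ell)(X_i)\,(f\varphi_\ell)(X_j).
\]
We also use its plug-in version
\[
V_N=\sum_{\ell=0}^Nw_\ell\,\chat^{\,2},\qquad \chat=\frac1n\sum_{j=1}^n(f\varphi_\ell)(X_j).
\]
Finally, we set $L=-\log\alpha$ and $\varepsilon=\sqrt{L/(2n)}$.

\section{Main results}

\subsection{With bounds on the coefficients}\label{sect:reg}

We prove a slightly stronger statement than that of \cite{GR}, because its constants are simpler.

\begin{prop}\label{prop:main}
Let $f\in\cH$ satisfy \eqref{eq:bias}, $\InfNorm{f}\le M$, and $|c_\ell|\le a_\ell$ for $0\le\ell\le N$. Define
\[
s=4M\sum_{\ell=0}^Nw_\ell a_\ell\InfNorm{\varphi_\ell},\qquad
\delta=\frac{2M^2}{n-1}\sum_{\ell=0}^Nw_\ell .
\]
Then, with probability at least $1-\alpha$,
\[
\zbar\,\Hnorm{f}^2\ \le\ V_N+\varepsilon s\ \le\ \Shat+\varepsilon s+\delta .
\]
\end{prop}

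\begin{proof}
Consider the deterministic function $g=\sum_{\ell=0}^Nw_\ell c_\ell\varphi_\ell$. By linearity,
\begin{equation}\label{eq:witness}
\Esp\,(fg)(X_1)=S_N,\qquad \frac1n\sum_{j=1}^n(fg)(X_j)=\sum_{\ell=0}^Nw_\ell c_\ell\chat .
\end{equation}
As $|fg|\le s/4$, Hoeffding's inequality \eqref{eq:hoeffding}, followed by $2c_\ell\chat\le c_\ell^2+\chat^{\,2}$, shows that with probability at least $1-\alpha$,
\[
S_N\ \le\ \sum_{\ell=0}^Nw_\ell c_\ell\chat+\frac{\varepsilon s}2\ \le\ \frac{S_N+V_N+\varepsilon s}{2}.
\]
Hence $S_N\le V_N+\varepsilon s$, and \eqref{eq:bias} gives the first inequality.

The second one holds for every sample. Indeed, expanding the square,
\begin{equation}\label{eq:diag}
\chat^{\,2}\ \le\ \frac{n}{n-1}\,\chat^{\,2}
\ =\ T_\ell+\frac1{n(n-1)}\sum_{j=1}^n(f\varphi_\ell)(X_j)^2
\ \le\ T_\ell+\frac{\InfNorm{f\varphi_\ell}^2}{n-1}.
\end{equation}
Since $\InfNorm{f\varphi_\ell}^2\le2M^2$, summing with the weights $w_\ell$ gives $V_N\le\Shat+\delta$.
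\end{proof}

The theorem of Gamboa and Roustant is obtained by enlarging $s$. In their notation, the numbers $a_\ell$, $b_\ell$ and $\delta$ below are $c_\ell^{\mathrm{UB}}$, $\widetilde{h_\ell}^{\mathrm{UB}}$ and $\delta^{\mathrm{UB}}$. The numbers $M$ and $M'$ are their bounds (30) and (31) on $\InfNorm{f}$ and $\InfNorm{f'}$.

\begin{cor}[{\cite[Proposition~4]{GR}}]\label{cor:GR}
Let $A>0$ and $p>1$. Put $a_0=0$ and $a_\ell=A\lambda_\ell^{-p}$ for $\ell\ge1$. Let $f\in\cH$ satisfy \eqref{eq:bias} and $|c_\ell|\le a_\ell$ for all $\ell$. Define
\begin{gather*}
M=\sqrt2\sum_{\ell\ge1}a_\ell,\qquad M'=\sqrt2\sum_{\ell\ge1}\pi\ell\,a_\ell,\qquad \delta=\frac{2M^2}{n-1}\sum_{\ell=0}^Nw_\ell,\\
b_\ell=\min\Big(M\InfNorm{\varphi_\ell}+a_\ell,\ M\InfNorm{\varphi_\ell'}+M'\InfNorm{\varphi_\ell}\Big),\\
\sUB=4\sum_{\ell=0}^Nw_\ell a_\ell b_\ell+\frac2{n-1}\sum_{\ell=0}^Nw_\ell b_\ell^2 .
\end{gather*}
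Then, for every $t>\varepsilon\,\sUB$, the bounds \eqref{eq:goal} and \eqref{eq:region} hold with
\[
z_\alpha=\left(\frac{\max\big(\Shat+t+\delta,\,0\big)}{\zbar}\right)^{1/2}.
\]
\end{cor}

\begin{proof}
The cosine series of $f$ gives $\InfNorm{f}\le M$. For $\ell\ge1$ we have $\InfNorm{\varphi_\ell'}=\pi\ell\InfNorm{\varphi_\ell}$, so that $b_\ell\ge M\InfNorm{\varphi_\ell}$. As $a_0=0$, it follows that $\sUB\ge s$. Thus $t>\varepsilon s$, and Proposition~\ref{prop:main} concludes.
\end{proof}

\begin{rem}[The constant coefficient]
The condition $c_0=0$ is implicit in \cite[Proposition~4]{GR}, since the bound on $\InfNorm{f}$ used there fails for large constant functions. It is explicit in Section~5.3 of that paper. Proposition~\ref{prop:main} does not require it. Corollary~\ref{cor:GR} also remains true for any $a_0\ge|c_0|$, once $a_0$ is added to $M$. Indeed, $\max f-\min f\le\min(2M,M')\le2b_0$, so each $f\varphi_\ell$, including $f\varphi_0$, varies in an interval of length at most $2b_\ell$. Then $fg$ varies in an interval of length at most $\sUB/2$, and the proof of Proposition~\ref{prop:main} applies with $\sUB$ in place of $s$.
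\end{rem}

\begin{rem}[Why the proof is shorter]
The allowance $\delta$, which pays in \cite{GR} for the \emph{expectation} of the centered diagonal terms, is already large enough to pay for the uncentered ones \emph{on every sample}. This is \eqref{eq:diag}. There is thus no need to center them or to control their fluctuations, and the second sum in $\sUB$ disappears. Moreover, the derivative of $f$ is never bounded. The condition $p>1$ serves only to make $M'$ finite, and Proposition~\ref{prop:main} assumes no smoothness beyond $f\in\cH$.
\end{rem}

\subsection{The agnostic case}\label{sect:agn}

Suppose now that only \eqref{eq:bias} is known. Let $K_\infty=\sup_xK(x,x)$, so that $\InfNorm{f}^2\le K_\infty\Hnorm{f}^2$ by the reproducing property,\footnote{Here $K(x,x)=\cosh(x)\cosh(1-x)/\sinh(1)$, so $K_\infty=\coth(1)$. The numerical value $1/\sinh(1)$ quoted in \cite{GR} is too small, as $f=1$ shows.} and put
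\[
\kappa=2K_\infty\sum_{\ell=0}^Nw_\ell\InfNorm{\varphi_\ell}^2 .
\]
The bound of \cite[Proposition~3]{GR} for this case requires $n>L\kappa^2/\zbar^{\,2}$. The function $g$ removes both squares from this condition.

\begin{prop}\label{prop:agn}
Let $f\in\cH$ satisfy \eqref{eq:bias}, and put $r=\sqrt{L\kappa/n}$. If $n>L\kappa/\zbar$, then \eqref{eq:goal} and \eqref{eq:region} hold with $z_\alpha=\sqrt{V_N}\big/\big(\zbar^{\,1/2}-r\big)$.
\end{prop}

\begin{proof}
The case $f=0$ is trivial, so by homogeneity we may assume $\Hnorm{f}=1$. The Cauchy--Schwarz inequality gives $g^2\le S_N\sum_{\ell=0}^Nw_\ell\varphi_\ell^2$, hence $|fg|\le\sqrt{\kappa S_N/2}$. By \eqref{eq:witness} and \eqref{eq:hoeffding}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:agn}
S_N\ \le\ \sum_{\ell=0}^Nw_\ell c_\ell\chat+r\sqrt{S_N}\ \le\ \sqrt{S_NV_N}+r\sqrt{S_N}.
\end{equation}
Since $S_N\ge\zbar>0$, dividing by $\sqrt{S_N}$ yields $\sqrt{V_N}\ge\zbar^{\,1/2}-r>0$, that is, $z_\alpha\ge1$.
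\end{proof}

For completeness, Appendix~B also derives \cite[Proposition~3]{GR} in its original form.

\section{Numerical comparison}\label{sect:num}

We take the parameters of \cite[Section~5.3]{GR}: $\alpha=0.1$, $p=5/2$, $c_0=0$, and $A$ such that $M=1$. Then
\[
s=4\Big(\sum_{\ell\ge1}\ell^{-5}\Big)^{-1}\sum_{\ell=1}^N(1+\pi^2\ell^2)\,\ell^{-5},
\]
which is less than $50$ for every $N$, whereas $\sUB$ contains a term of order $N^3/n$. Table~\ref{tab} compares the two deviation terms. The other quantities in the bound, $\Shat$, $\delta$ and $\zbar$, are the same in both results.

\begin{table}[h]
\centering
\begin{tabular}{r|rr|rr|rr}
\hline
 & \multicolumn{2}{c|}{$n=10$} & \multicolumn{2}{c|}{$n=100$} & \multicolumn{2}{c}{$n=1\,000$}\\
$N$ & $\varepsilon\sUB$ & $\varepsilon s$ & $\varepsilon\sUB$ & $\varepsilon s$ & $\varepsilon\sUB$ & $\varepsilon s$\\
\hline
1 & 24.84 & 14.23 & 6.78 & 4.50 & 2.11 & 1.42\\
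2 & 32.81 & 15.88 & 7.49 & 5.02 & 2.29 & 1.59\\
10 & 600.65 & 16.83 & 24.08 & 5.32 & 2.89 & 1.68\\
\hline
\end{tabular}
\caption{The deviation term as reported in \cite[Table~1]{GR}, and that of Proposition~\ref{prop:main}.}
\label{tab}
\end{table}

In the agnostic case with $N=1$ and $\alpha=0.05$, we have $\kappa\approx59.7$. The required sample size drops from about $10\,700/\zbar^{\,2}$ to about $179/\zbar$.

\section{Conclusion and perspectives}\label{sect:concl}

The derivative-free confidence region of Gamboa and Roustant rests on the same probabilistic fact as their Paley--Wiener and derivative-based regions: a bounded sample mean rarely falls far below its expectation. Since concentration is applied to the single function $fg$, prior knowledge of its variance could be used through Bernstein's inequality with no other change. As in \cite{GR}, our statements concern a truncation level $N$ chosen before the data are seen. It would be useful to select $N$ from the data at a lower cost than a union bound.

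\subsection*{Appendix A. Hoeffding's inequality}

Let $Y_1,\dots,Y_n$ be i.i.d.\ random variables with values in an interval of length $\omega>0$, and let $\overline Y$ be their average. By \cite[Theorem~2]{Hoeffding}, $\prob(\Esp Y_1-\overline Y\ge u)\le\exp(-2nu^2/\omega^2)$ for every $u>0$. The choice $u=\omega\varepsilon$ gives
\begin{equation}\label{eq:hoeffding}
\prob\left(\Esp Y_1\le\overline Y+\omega\varepsilon\right)\ge1-\alpha ,
\end{equation}
which is also trivially true when $\omega=0$.

\subsection*{Appendix B. The agnostic bound in its original form}

This appendix is not used above. Under \eqref{eq:bias}, Proposition~3 of \cite{GR} states that \eqref{eq:goal} holds with $z_\alpha^2=\max(\Shat,0)/(\zbar-t)$ whenever $\kappa\sqrt{L/(2\lfloor n/2\rfloor)}<t<\zbar$. It is proved there by one application of Hoeffding's inequality for U-statistics. We do not claim to shorten that proof. We only check that this further tool can be avoided, under the slightly weaker condition $\kappa\sqrt{L/n}<t<\zbar$.

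We may assume $\Hnorm{f}=1$, and it suffices to show that $\prob(\Shat<S_N-t)\le\alpha$. Note that $\sum_{\ell=0}^Nw_\ell\InfNorm{f\varphi_\ell}^2\le\kappa/2$, and that $\kappa\ge2(3+2\pi^2)>36$ because $K_\infty\ge1$ and $N\ge1$.

Suppose first that $t>\kappa/n$. Then $n>36$, and $r<t/\sqrt\kappa<t/6$. Inequality \eqref{eq:agn}, whose proof puts no condition on $n$, implies $S_N\le V_N+2r$ because $S_N\le1$. Together with \eqref{eq:diag}, this gives, with probability at least $1-\alpha$,
\[
S_N\le\Shat+\frac{\kappa}{2(n-1)}+2r\le\Shat+\frac{2t}3+\frac t3 .
\]

Suppose next that $u:=t/\kappa\le1/n$. Then $L<nu^2\le u\le1$. The variable $\kappa/2-\Shat$ is non-negative, with mean $m=\kappa/2-S_N\le\kappa/2$. By Markov's inequality,
\[
\prob(\Shat<S_N-t)\le\frac m{m+t}\le\frac1{1+2u}\le e^{-u}\le\alpha .
\]

\end{document}
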